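# Order-Optimal Latency for Strongly Convex Wireless Federated Learning under Bounded Gradient Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to absolute constants, the worst-case number of rounds and total latency of synchronous wireless federated learning with heterogeneous local updates. The local losses are $L$-smooth and possibly non-convex, the global loss is $\mu$-strongly convex, and the gradient dissimilarity is bounded with parameters $(\beta_1,\beta_2)$. Let $\kappa=L/\mu$ and $\rho=\min\{\beta_1,\kappa^2\}$. Reducing the optimality gap from $\Delta$ to $\epsilon$ with $K$ devices per round takes

$$\Theta\left(\Big(1+\frac{\rho^{3/4}}{K}\Big)\sqrt\kappa\,\ln\frac{\Delta}{\epsilon}+\frac{\beta_2}{\mu K\epsilon}\right)$$

rounds. This holds when $\beta_1\ge2$, both $\kappa$ and $\Delta/\epsilon$ exceed an absolute constant, and the model dimension and number of devices are unrestricted. The upper bound uses one gradient per selected device and improves the linear dependence on $\beta_1$ known for accelerated stochastic gradient descent. The lower bound covers randomized algorithms with any selection policy and any finite budget of local updates. When device speeds and channels are i.i.d. and independent of the losses, an explicit number of selected devices minimizes the total latency up to a constant, whatever their distribution.

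**Index Terms:** Federated learning, latency minimization, gradient dissimilarity, device selection, acceleration, lower bounds.

## I. Introduction

Federated learning (FL) trains a model on data that remain on edge devices [2]. Over a wireless network, the training time depends on the number of rounds and on their duration. Selecting more devices, or asking for more local updates, may save rounds but makes each round longer. This tradeoff has been optimized for particular algorithms by combining a convergence bound with a latency model [3]–[5].

System heterogeneity complicates the tradeoff, because fast devices can perform more local updates than slow ones. FedNova [6] normalizes such unequal updates. Zhu et al. [1] analyzed it with $K$ randomly selected devices per round, under smoothness, global strong convexity and bounded gradient dissimilarity. Their bound requires on the order of $(1+\beta_1/K)\kappa$ rounds to halve the gap, down to an error floor. They formulated total latency minimization, observed that convergence and resource allocation are coupled, and fixed $K$ and the local update counts to obtain a single-round problem. The minimum total latency was left undetermined.

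Faster algorithms are known. Control variates correct client drift by storing additional state [7], [8], and have recently been analyzed when only the average loss is strongly convex [9]. Without device state, accelerated stochastic gradient descent (SGD) needs $O((1+\beta_1/K)\sqrt\kappa)$ rounds per halving when $\beta_2=0$ [10]; see [11] for $\beta_2>0$. For convex local losses, $O(\sqrt\kappa+\kappa/K)$ is also attainable [12]. A square-root dependence on $\beta_1$ was announced in [13], whose authors later reported an error in the analysis.

Lower bounds that allow arbitrary local computation [14], [15] concern full participation and do not give the dependence on $\beta_1$ and $K$. For a strongly convex average of $N$ non-convex functions, variance reduction needs $O(N+N^{3/4}\sqrt\kappa)$ gradients per halving [16]. The corresponding lower bounds in [17], [18] require only average smoothness, which is weaker than the smoothness of every local loss assumed in [1].

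We settle the round complexity under the assumptions of [1] and use it to minimize the total latency. The contributions are the following.

- We give a nested accelerated algorithm in which $\beta_1$ is replaced by $\min\{\beta_1,\kappa^2\}^{3/4}$, or by $\min\{\beta_1,\kappa\}^{1/2}$ for convex local losses. Devices keep no state and compute one gradient when selected.
- We prove that the first rate is optimal up to an absolute constant, for $\beta_1\ge2$ and sufficiently large $\kappa$ and $\Delta/\epsilon$. The hard instances have non-convex local losses and very high dimension. No selection policy or assignment of local updates avoids the bound.
- Under the same conditions, and with i.i.d. speeds and channels independent of the losses, we determine the minimum synchronous latency up to a constant. The learning parameters can be chosen without knowing the wireless system.

Section II sets up the model, Section III gives the two bounds, Section IV treats latency, and Section V concludes. The proofs are in the Appendix.

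## II. System Model

### A. Heterogeneous Federated Learning Model

An edge server and $N$ devices with weights $p_n>0$, $\sum_np_n=1$, minimize

$$F(\theta)=\sum_{n=1}^Np_nF_n(\theta),\qquad\theta\in\mathbb R^d.$$

We write $\theta^*$ for the minimizer and $F^*=F(\theta^*)$, and assume $F(0)-F^*\le\Delta$.

In round $t$, the server selects $K$ devices, with repetition allowed. Each selection counts as one *participation*. A selected device $n$ performs $e_n^t\in\{1,\dots,e^{\max}\}$ local updates, each of which evaluates $F_n$ and $\nabla F_n$ at one point. That point may depend on everything observed in earlier rounds and on the device's own evaluations in the current round. After $\tau$ rounds, the server outputs $\hat\theta$.

We call any such procedure, randomized or not, *admissible*. FedAvg, FedNova and control-variate methods are examples. The budget $e^{\max}$ is an arbitrary finite number that does not depend on $d$.

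### B. Selection Policy

Our algorithm uses the policy of [1], which makes $K$ independent draws from $(p_n)$. Our lower bound allows the selection and the counts $e_n^t$ to depend on the past in any way.

### C. System Latency Model

As in [1], the uplink uses frequency division with total bandwidth $B$, and the server waits for every selected device. Participation $k$ has downlink time $T_D^k$, time per local update $T_l^k$ and channel gain $h_k$. With update counts $e_k$ and bandwidths $B_k$ satisfying $\sum_kB_k\le B$, the round lasts

$$T_s=\max_{k\le K}\left(T_D^k+e_kT_l^k+\frac{Z}{B_k\log_2\big(1+h_kp^{\max}/(B_kN_0)\big)}\right).\tag{1}$$

Here $p^{\max}$ is the transmit power and $N_0$ is the noise density. The size $Z$ of one uploaded model is treated as a given system parameter. We assume that the triples $(T_D^k,T_l^k,h_k)$ are i.i.d. across participations and independent of the losses.

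## III. Convergence Analysis

We use the three assumptions of [1].

**Assumption 1 (Smoothness).** Every $\nabla F_n$ is $L$-Lipschitz. The $F_n$ need not be convex.

**Assumption 2 (Strong Convexity).** $F$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.

**Assumption 3 (Bounded Gradient Dissimilarity).** For given $\beta_1\ge1$, $\beta_2\ge0$ and all $\theta$,

$$V(\theta):=\sum_np_n\|\nabla F_n(\theta)\|^2\le\beta_2+\beta_1\|\nabla F(\theta)\|^2.$$

Let $\tau^*(K)$ be the least $\tau$ with the following property. For every $N$, $(p_n)$ and $d$, some admissible $\tau$-round algorithm achieves $\mathbb E[F(\hat\theta)]-F^*\le\epsilon$ on all instances that satisfy Assumptions 1–3 and have initial gap at most $\Delta$.

### A. Nested Acceleration

The algorithm has two parameters:

$$\rho=\min\{\beta_1,\kappa^2\},\qquad\lambda=L/\sqrt\rho.\tag{2}$$

If all $F_n$ are convex, it may instead use

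$$\rho=\min\{\beta_1,\kappa\},\qquad\lambda=L/\rho.\tag{3}$$

In both cases $\mu\le\lambda\le L$. The inner loop approximately minimizes $F+\frac\lambda2\|\cdot-y\|^2$, and the outer loop accelerates these proximal steps.

**Algorithm 1: Inner$(y,m)$**

Set $x_0=z_0=y$ and $A_0=0$. For $i=1,\dots,m$, use one round as follows.

1. Set $a_i=\frac{8i}{\lambda m(m+1)}$ and $A_i=A_{i-1}+a_i$.
2. Draw $K$ devices and broadcast $q_i=(A_{i-1}x_{i-1}+a_iz_{i-1})/A_i$.
3. Receive their gradients at $q_i$, and let $g_i$ be the average.
4. Set $z_i=y-\dfrac{\sum_{l\le i}a_lg_l}{1+\lambda A_i}$ and $x_i=\dfrac{A_{i-1}x_{i-1}+a_iz_i}{A_i}$.

Return $(x_m,z_m)$.

**Algorithm 2: Nested Accelerated FL**

Set $\theta=0$ and $J=\lfloor\sqrt{20\lambda/\mu}\rfloor$. For stages $k=1,\dots,\lceil\log_2(\Delta/\epsilon)\rceil$:

1. Set $w=\theta$ and $m_k=\Big\lceil6\sqrt{L/\lambda}+\dfrac{1920\rho}{K}+\dfrac{192\cdot2^kJ\beta_2}{\lambda K\Delta}\Big\rceil$.
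2. For $j=1,\dots,J$, with $\alpha_j=2/(j+1)$, update in order
$$y\leftarrow(1-\alpha_j)\theta+\alpha_jw,\qquad(\theta,z)\leftarrow\mathrm{Inner}(y,m_k),\qquad w\leftarrow w+(z-y)/\alpha_j.$$

Return $\theta$.

The inner loop is a form of accelerated stochastic approximation [19]. Returning two points follows gradient sliding [20], and absorbing a relative proximal error follows [21], [22]. The key step here is to apply Assumption 3 at the exact proximal point and transfer it to the queried points by smoothness.

**Lemma 1.** *Let Assumptions 1–3 hold. Use (2), or use (3) if all $F_n$ are convex. If $m\ge6\sqrt{L/\lambda}$ and $mK\ge1920\rho$, then for all fixed $y,u\in\mathbb R^d$,*

$$\mathbb E\Big[F(x_m)+\frac{5\lambda}8\|z_m-u\|^2\Big]\le F(u)+\frac{5\lambda}8\|y-u\|^2+\frac{96\beta_2}{\lambda mK}.\tag{4}$$

*Proof.* See Appendix A. □

No error proportional to $\beta_1$ remains in (4), so none accumulates in the outer loop.

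**Theorem 1.** *Let Assumptions 1–3 hold and $\epsilon\le\Delta/2$. With (2), Algorithm 2 achieves $\mathbb E[F(\hat\theta)]-F^*\le\epsilon$ in $O(\bar\tau(K))$ rounds, where*

$$\bar\tau(K)=\Big(1+\frac{\min\{\beta_1,\kappa^2\}^{3/4}}K\Big)\sqrt\kappa\,\ln\frac\Delta\epsilon+\frac{\beta_2}{\mu K\epsilon}.\tag{5}$$

*If all $F_n$ are convex and (3) is used, the same holds with $\min\{\beta_1,\kappa\}^{1/2}$ in place of $\min\{\beta_1,\kappa^2\}^{3/4}$. The implied constants are absolute.*

*Proof.* See Appendix B. □

### B. A Matching Lower Bound

From now on, $\rho=\min\{\beta_1,\kappa^2\}$, except in Appendices A and B.

**Theorem 2.** *There are absolute constants $c,C_0>0$ such that, if $\beta_1\ge2$, $\kappa\ge C_0$ and $\Delta/\epsilon\ge C_0$, then $\tau^*(K)\ge c\,\bar\tau(K)$ for every $K\ge1$, $\beta_2\ge0$ and finite $e^{\max}$.*

*Proof.* See Appendix C. □

**Corollary 1.** *Under the conditions of Theorem 2, $\tau^*(K)=\Theta(\bar\tau(K))$, with constants independent of $e^{\max}$.*

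**Remark 1.** Over this class, additional local updates do not change the order of the worst-case round count, however they are distributed among devices. For $\beta_2=0$, selecting more devices gives a linear speedup up to $K\approx\rho^{3/4}$ and only a constant factor thereafter.

**Remark 2.** The hard instance places the model on a tree with $b\approx\rho$ children per node, and gives each device one child of every node. One device's edges form a matching, whose adjacency matrix has norm one. The average of these matrices has norm at most $2/\sqrt b$, as in Kesten's bound for trees [23]. The global condition number is thus about $\kappa/\sqrt b$, while advancing one level along a typical branch costs about $b$ participations. The product $b\sqrt{\kappa/\sqrt b}$ explains the exponent $3/4$.

**Remark 3.** For even $N$ with $4\le N\le c'\kappa^2$, where $c'>0$ is absolute, inequality (14) below also gives a finite-sum lower bound. When $\Delta/\epsilon\ge C_0$, every randomized algorithm needs $\Omega(N^{3/4}\sqrt\kappa\ln(\Delta/\epsilon))$ gradients in sufficiently high dimension. Hence the rate of [16] is optimal in this range even when every summand is $L$-smooth.

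## IV. System Latency Minimization

### A. Problem Formulation

We minimize the expected sum of the round latencies (1) over $K$, $\tau$, the admissible algorithm, the local update counts and the bandwidths. The constraint is the accuracy guarantee that defines $\tau^*(K)$. Let $T^*$ denote the infimum.

Let $\bar T(K)$ be the expectation of (1) with all $e_k=1$ and optimal bandwidths. This single-round allocation is the problem solved in [1, Theorem 2]. We assume $\bar T(1)<\infty$.

**Lemma 2.** *The function $\bar T$ is nondecreasing, and $\bar T(K+K')\le\bar T(K)+\bar T(K')$.*

### B. Order-Optimal Device Selection

**Theorem 3.** *Under the conditions of Theorem 2 and the latency model of Section II-C,*

$$T^*=\Theta\Big(\bar T(K^*)\sqrt\kappa\,\ln\frac\Delta\epsilon\Big),\qquad K^*=\left\lceil\rho^{3/4}+\frac{\beta_2}{\mu\epsilon\sqrt\kappa\,\ln(\Delta/\epsilon)}\right\rceil,$$

*with absolute constants. Algorithm 2 attains this order with $K=K^*$ and optimal single-round bandwidth allocation.*

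*Proof.* Appendix D proves Lemma 2 and the theorem. □

**Remark 4.** The number $K^*$ does not involve bandwidth, power, channels or processor speeds. The separation of learning from resource allocation, which [1] imposes to make the problem tractable, therefore loses only a constant factor once the algorithm and $K$ are chosen as above.

## V. Conclusion

For smooth local losses, a strongly convex global loss and bounded gradient dissimilarity, we obtained matching bounds on rounds and synchronous latency under the conditions of Theorems 2 and 3. The multiplicative dissimilarity enters through its three-quarter power.

The lower bound uses non-convex local losses, and its tree instance has exponentially large dimension. For convex local losses we proved a faster upper bound, but not its optimality. That case and the case of moderate dimension remain open.

## Appendix

### A. Proof of Lemma 1

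We first show that

$$V(\theta)\le2\beta_2+2\rho\|\nabla F(\theta)\|^2.\tag{6}$$

This is immediate if $\rho=\beta_1$. Define $D(x,x')=\sum_np_n\|\nabla F_n(x)-\nabla F_n(x')\|^2$, so that $V(\theta)\le2\beta_2+2D(\theta,\theta^*)$. In general,

$$D(\theta,\theta^*)\le L^2\|\theta-\theta^*\|^2\le\kappa^2\|\nabla F(\theta)\|^2.$$

For convex $F_n$, the standard inequality [24, Theorem 2.1.5]

$$D(x,x')\le2L\big[F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle\big]\tag{7}$$

gives $D(\theta,\theta^*)\le\kappa\|\nabla F(\theta)\|^2$. This proves (6).

*A potential inequality.* Let $\phi(x)=F(x)+\frac\lambda2\|x-y\|^2$, $\xi_i=g_i-\nabla F(q_i)$, $M_i=1+\lambda A_i$ and $d_i=z_i-z_{i-1}$. The weights satisfy

$$A_m=\frac4\lambda,\qquad\frac{a_i^2}{A_i}\le\frac{16}{\lambda m^2}\le\frac1{2L},\qquad\sum_ia_i^2\le a_mA_m\le\frac{32}{\lambda^2m}.$$

Since $x_i-q_i=a_id_i/A_i$, smoothness and convexity of $F$ give

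$$A_iF(x_i)\le A_{i-1}F(x_{i-1})+a_iF(u)+a_i\langle\nabla F(q_i),z_i-u\rangle+\tfrac14\|d_i\|^2.$$

The point $z_i$ minimizes the quadratic

$$a_i\langle g_i,z\rangle+\tfrac{a_i\lambda}2\|z-y\|^2+\tfrac{M_{i-1}}2\|z-z_{i-1}\|^2,$$

whose value at $u$ exceeds its minimum by $\frac{M_i}2\|u-z_i\|^2$. Put

$$\Phi_i=A_i(\phi(x_i)-\phi(u))+\tfrac{M_i}2\|z_i-u\|^2.$$

Combining the two preceding facts with convexity of $\|\cdot-y\|^2$ and $M_{i-1}\ge1$ yields

$$\Phi_i-\Phi_{i-1}\le-a_i\langle\xi_i,z_i-u\rangle-\tfrac14\|d_i\|^2\le-a_i\langle\xi_i,z_{i-1}-u\rangle+a_i^2\|\xi_i\|^2.$$

The noise $\xi_i$ has conditional mean zero. With $\Sigma=\sum_{i\le m}a_i^2\mathbb E\|\xi_i\|^2<\infty$, we obtain

$$\mathbb E\Phi_i\le\tfrac12\|y-u\|^2+\Sigma.\tag{8}$$

*Bounding the noise.* Let $\hat y$ minimize $\phi$, and set $r=\|y-\hat y\|$ and $W=r^2+2\Sigma$. Then $\|\nabla F(\hat y)\|=\lambda r$. Taking $u=\hat y$ in (8) gives

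$$\mathbb E\|z_i-\hat y\|^2\le W,\qquad\mathbb E[\phi(x_i)-\phi(\hat y)]\le\frac W{2A_i}.\tag{9}$$

Each $q_i$ is a fixed convex combination of $z_0,\dots,z_{i-1}$, so $\mathbb E\|q_i-\hat y\|^2\le W$. Under (2), it follows that $\sum_ia_i^2\mathbb ED(q_i,\hat y)\le32\rho W/m$.

Under (3), the bracket in (7) at $(x_i,\hat y)$ is at most $\phi(x_i)-\phi(\hat y)$. Also $\mathbb E\|d_i\|^2\le4W$. Therefore

$$\mathbb ED(q_i,\hat y)\le2\mathbb ED(x_i,\hat y)+2L^2\frac{a_i^2}{A_i^2}\mathbb E\|d_i\|^2\le\frac{6LW}{A_i},$$

and $\sum_ia_i^2\mathbb ED(q_i,\hat y)\le96\rho W/m$.

In both cases, independence of the $K$ draws and (6) at $\hat y$ give

$$K\,\mathbb E\|\xi_i\|^2\le\mathbb EV(q_i)\le4\beta_2+4\rho\lambda^2r^2+2\mathbb ED(q_i,\hat y).$$

Consequently,

$$\Sigma\le\frac{128\beta_2}{\lambda^2mK}+\frac{320\rho}{mK}W\le\frac{128\beta_2}{\lambda^2mK}+\frac{r^2+2\Sigma}6,$$

which rearranges to

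$$\Sigma\le\frac{r^2}4+\frac{192\beta_2}{\lambda^2mK}.\tag{10}$$

*Absorbing the noise.* By (9) and $\lambda$-strong convexity of $\phi$, we have $\mathbb E\|x_m-\hat y\|^2\le W/4$. Hence

$$\mathbb E\|x_m-y\|^2\ge\frac{r^2}2-\frac W4=\frac{r^2}4-\frac\Sigma2.$$

Take $i=m$ in (8) with arbitrary $u$, divide by $A_m$, and insert this bound. The result is (4) with last term $\frac\lambda2(\Sigma-r^2/4)$. Inequality (10) completes the proof. □

### B. Proof of Theorem 1

Fix stage $k$. Let $\theta_j,w_j$ be the iterates after step $j$, and set

$$E_j=\mathbb E F(\theta_j)-F^*,\qquad W_j=\mathbb E\|w_j-\theta^*\|^2,\qquad\delta_k=\frac{96\beta_2}{\lambda m_kK}.$$

Conditionally on the past, apply Lemma 1 with $u=(1-\alpha_j)\theta_{j-1}+\alpha_j\theta^*$. We have $y-u=\alpha_j(w_{j-1}-\theta^*)$ and $z-u=\alpha_j(w_j-\theta^*)$. By convexity of $F$,

$$E_j\le(1-\alpha_j)E_{j-1}+\tfrac{5\lambda}8\alpha_j^2(W_{j-1}-W_j)+\delta_k.$$

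Divide by $\alpha_j^2$ and sum, using $\alpha_1=1$ and $(1-\alpha_j)/\alpha_j^2\le1/\alpha_{j-1}^2$. Since $W_0\le2E_0/\mu$,

$$E_J\le\frac{5\lambda E_0}{\mu(J+1)^2}+J\delta_k\le\frac{E_0}4+2^{-k-1}\Delta.$$

By induction, the expected gap after stage $k$ is at most $2^{-k}\Delta$. That stage uses

$$Jm_k=O\Big(\sqrt\kappa+\frac\rho K\sqrt{\frac\lambda\mu}+\frac{2^k\beta_2}{\mu K\Delta}\Big)$$

rounds. The quantity $\rho\sqrt{\lambda/\mu}$ equals $\rho^{3/4}\sqrt\kappa$ under (2) and $\sqrt{\rho\kappa}$ under (3). Summing over stages, with $\sum_k2^k\le4\Delta/\epsilon$, proves the theorem. □

### C. Proof of Theorem 2

We start from Nesterov's quadratic chain [24] and divide its links among devices, as in [14]. Concealing a link from most samples follows [25], and using flat regions with a random rotation follows [26]. The tree and the residual-dependent cutoffs below allow Assumptions 1 and 3 to hold together.

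Notation is local to this subsection, and $C$ denotes absolute constants. All losses constructed have locally Lipschitz gradients. Hessian bounds are understood almost everywhere.

#### 1) A quadratic on a tree

Fix integers $b\ge1$ and $H\ge2$, a number $\nu\in(0,1]$, and $a=2+\nu$. Let $\mathcal V$ consist of the words over $\{1,\dots,b\}$ of length less than $H$. The root is the empty word $\varnothing$, and an internal word $v$ has children $v1,\dots,vb$.

Each word carries two coordinates, and we write $z=(x_v,y_v)_{v\in\mathcal V}$. With $\bar x_v=b^{-1/2}\sum_kx_{vk}$, define

$$f^0(z)=\frac a2\|z\|^2-x_\varnothing-\sum_vx_vy_v-\Big(\frac12x_\varnothing^2+\sum_{v\text{ internal}}y_v\bar x_v\Big).$$

Each of the last two groups consists of quadratic forms in disjoint sets of variables, with Hessians of norm one. Thus $\nu I\preceq\nabla^2f^0\preceq2aI$.

Let $q\in(0,1)$ solve $q+q^{-1}=a$. Then $\nu=(1-q)^2/q$ and $q\ge e^{-\sqrt\nu}$. For words of length $i$, substitute $x_v=b^{-i/2}u_{2i}$ and $y_v=b^{-i/2}u_{2i+1}$. The stationarity equations become

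$$(1+\nu)u_0-u_1=1,\qquad au_l=u_{l-1}+u_{l+1}\quad(1\le l<2H),\qquad u_{2H}=0.$$

Their solution is $u_l=c_H(q^l-q^{4H-l})$, where $c_H>0$ and $c_H\to q/(1-q)$ as $H\to\infty$. So the minimizer $z^0$ has positive coordinates, and the initial gap is $u_0/2$. For each fixed $i_0$,

$$\lim_{H\to\infty}\frac\nu{8u_0}\sum_{l=2i_0}^{2H-1}u_l^2=\frac{q^{4i_0}}{8(1+q)}>\frac1{16}e^{-4i_0\sqrt\nu}.\tag{11}$$

For internal $v$, define the residual

$$r_v=\big(\partial f^0/\partial x_{vk}\big)_{k\le b}=\big(ax_{vk}-y_{vk}-y_v/\sqrt b\big)_{k\le b}.$$

Clearly $\sum_v\|r_v\|^2\le\|\nabla f^0\|^2$.

#### 2) The local losses

Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $\eta>0$, put

$$\delta=\frac\eta{8\sqrt b},\qquad\vartheta(t)=1-\chi\Big(\frac{\ln t}{\ln\eta}\Big),\qquad\vartheta(0)=0.$$

Then $\vartheta=0$ on $[0,\eta^2]$, $\vartheta=1$ on $[\eta,\infty)$, and $|t\vartheta'|+|t^2\vartheta''|\le C/|\ln\eta|$. For internal $v$, set

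$$t_v=y_v^2+\sum_k(|x_{vk}|-\delta)_+^2,\qquad\sigma_v^2=y_v^2+\eta^2.$$

Obtain $f$ from $f^0$ by replacing $x_vy_v$ with $x_vy_v\vartheta(x_v^2+y_v^2)$, and $y_v\bar x_v$ with $y_v\bar x_v\vartheta(t_v)$. For each child $w$ of $v$, define

$$\psi_w=y_vx_w\,\vartheta(t_v)\left[1-\chi\Big(\frac{x_w^2}{\sigma_v^2}\Big)\right]\chi\Big(\frac{8(\|r_v\|^2+\eta^2)}{\sigma_v^2}\Big).$$

There are $N$ equally weighted devices. We partition the non-root words into sets $\mathcal W_n$ in one of two ways.

- **Tree instance:** $N=b\ge4$ is even, $\mathcal W_n$ contains the words ending in $n$, and $s=-\sqrt b$.
- **Path instance:** $b=1$, $N\ge2$, $\mathcal W_n$ contains the words of length congruent to $n$ modulo $N$, and $s=N/(N-1)$.

Set

$$P_n=\sum_{w\in\mathcal W_n}\psi_w,\qquad f_n=f+s\Big(P_n-\frac1N\sum_{n'}P_{n'}\Big),\qquad\tilde f_n=f_n-\frac a2\|z\|^2.$$

The average of the $f_n$ is $f$.

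**Lemma 3.** *As $\eta\to0$, both $f-f^0$ and its gradient tend to zero uniformly. For small enough $\eta$, the function $f$ is $\nu/2$-strongly convex, each $f_n$ is $C|s|$-smooth, and*

$$\frac1N\sum_n\|\nabla f_n-\nabla f\|^2\le\frac{Cs^2b}N\|\nabla f\|^2.$$

*Proof.* Consider the term $y_v\bar x_v\vartheta(t_v)$. Wherever $t_v\ge\eta^2$, its variables have joint norm at most $\sqrt{t_v}+\delta\sqrt b\le2\sqrt{t_v}$. Also $\|\nabla t_v\|=2\sqrt{t_v}$ and $\|\nabla^2t_v\|\le2$. By the product rule, its Hessian has norm at most $1+C/|\ln\eta|$.

This term differs from $y_v\bar x_v$ only where its variables have norm $O(\sqrt\eta)$. The same statements hold for $x_vy_v\vartheta(x_v^2+y_v^2)$. This gives uniform convergence, and $\frac\nu2I\preceq\nabla^2f\preceq6I$ for small $\eta$.

The function $\psi_w$ depends only on the block $(y_v,(x_{vk},y_{vk})_k)$, and $r_v$ is a linear function of that block with norm at most $4$. Each of the three cutoff factors has gradient norm at most $C/\sigma_v$ and Hessian norm at most $C/\sigma_v^2$:

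- The first varies only where $t_v\ge\max\{y_v^2,\eta^2\}\ge\sigma_v^2/2$.
- Each of the others varies only where its numerator is at most $2\sigma_v^2$. That numerator is a nonnegative quadratic with bounded Hessian, so its gradient there is $O(\sigma_v)$.

On the support of $\psi_w$ we have $|y_v|\le\sigma_v$, $|x_w|\le\sqrt2\sigma_v$ and $\sigma_v^2\le8(\|r_v\|^2+\eta^2)$. Hence

$$\|\nabla^2\psi_w\|\le C,\qquad\|\nabla\psi_w\|^2\le C(\|r_v\|^2+\eta^2).$$

Each $\mathcal W_n$ contains at most one child of any word, and each coordinate belongs to at most two blocks. Therefore $\|\nabla^2P_n\|\le C$, which proves smoothness. For the same reason,

$$\frac1N\sum_n\|\nabla f_n-\nabla f\|^2\le\frac{s^2}N\sum_n\|\nabla P_n\|^2\le\frac{Cs^2b}N\big(\|\nabla f^0\|^2+|\mathcal V|\eta^2\big).$$

It remains to remove the additive term. At $z^0$, every $r_v$ vanishes and every $y_v$ is positive. So there is $g_0>0$, independent of $\eta$, such that for small $\eta$ the condition $\|\nabla f^0(z)\|\le g_0$ implies $8(\|r_v\|^2+\eta^2)<\sigma_v^2$ for all internal $v$. All $\psi_w$ then vanish near $z$, and the claim is trivial.

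If instead $\|\nabla f^0(z)\|>g_0$, uniform convergence gives $\|\nabla f^0\|^2+|\mathcal V|\eta^2\le2\|\nabla f\|^2$ for small $\eta$. □

Call device $n$ *blind at $w$* if the coefficient of $\psi_w$ in $f_n$ is $b^{-1/2}$. This holds for $w\notin\mathcal W_n$ in the tree instance, and for $w\in\mathcal W_n$ in the path instance.

A prefix-closed set $\mathcal K\ni\varnothing$ is *closed for $n$* if two conditions hold:

- Each $v\in\mathcal K$ has either all or at most half of its children in $\mathcal K$.
- Device $n$ is blind at every $w\notin\mathcal K$ whose parent is in $\mathcal K$.

**Lemma 4.** *Let $\mathcal K$ be closed for $n$. On the open set where $|x_w|,|y_w|<\delta$ for all $w\notin\mathcal K$, the function $\tilde f_n$ depends only on the coordinates of words in $\mathcal K$.*

*Proof.* If $v\notin\mathcal K$, then $x_v^2+y_v^2$ and $t_v$ are below $\eta^2$. Its coupling terms and the functions $\psi_{vk}$ therefore vanish. If $v$ and all its children are in $\mathcal K$, these terms involve only words in $\mathcal K$.

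Otherwise, at least half of the children of $v$ are outside $\mathcal K$. Restricting $r_v$ to those children gives

$$\|r_v\|\ge|y_v|/\sqrt2-4\delta\sqrt b=|y_v|/\sqrt2-\eta/2.$$

Thus $\sigma_v^2\le4(\|r_v\|^2+\eta^2)$, and the last factor of every $\psi_{vk}$ equals one. Moreover, $t_v$ does not depend on the outside children.

For an outside child $w$, we have $x_w^2\le\sigma_v^2$, so $\psi_w=y_vx_w\vartheta(t_v)$. By blindness, it cancels the contribution of $x_w$ to $-y_v\bar x_v\vartheta(t_v)$. The remaining terms involve only words in $\mathcal K$. □

#### 3) Rotation and large queries

Let $U$ be a $d\times2|\mathcal V|$ matrix with orthonormal columns. For large $R$, define

$$G_n(\theta)=\frac a2\|\theta\|^2+\omega(\theta)\tilde f_n(U^{\mathsf T}\theta),\qquad\omega(\theta)=1-\chi\Big(\frac{\ln\|\theta\|}{\ln R}\Big),\quad\omega(0)=1.$$

Let $G$ be the average of the $G_n$. We have $\omega=1$ for $\|\theta\|\le R$ and $\omega=0$ for $\|\theta\|\ge R^2$.

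We claim that, for an absolute $C_1\ge1$ and large enough $R$ independent of $d$ and $U$, each $G_n$ is $C_1|s|$-smooth, $G$ is $\nu/4$-strongly convex, and

$$\frac1N\sum_n\|\nabla G_n\|^2\le\Big(1+\frac{C_1s^2b}N\Big)\|\nabla G\|^2.\tag{12}$$

Let $\hat f_n$ and $\hat f$ denote the same functions with $\omega$ replaced by one. They inherit the bounds of Lemma 3, which covers $\|\theta\|\le R$. Uniformly for $\|\theta\|\ge R$, the product rule gives, as $R\to\infty$,

$$\nabla G_n=(1-\omega)a\theta+\omega\nabla\hat f_n+o(\|\theta\|),\qquad\nabla^2G_n=(1-\omega)aI+\omega\nabla^2\hat f_n+o(1).$$

The second relation proves smoothness and strong convexity.

For (12), write $Q=U(\nabla^2f^0)U^{\mathsf T}+a(I-UU^{\mathsf T})$. Then $\nabla\hat f=Q\theta+o(\|\theta\|)$ and $\nu I\preceq Q\preceq2aI$. In an eigenbasis of $Q$, we see that

$$\|(1-\omega)a\theta+\omega Q\theta\|\ge\tfrac12\|Q\theta\|\ge\tfrac\nu2\|\theta\|.$$

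For large $R$, it follows that $\|\nabla\hat f\|\le3\|\nabla G\|$ and that the errors $o(\|\theta\|)$ are $o(\|\nabla G\|)$. The variance bound of Lemma 3 now gives (12).

For large $R$, the minimizer of $G$ is $Uz^*$, where $z^*$ minimizes $f$.

#### 4) How fast words can be discovered

Fix any sequence of selections over $\tau\ge1$ rounds. We assign to each participation a set that is closed for its device and contains all sets assigned in earlier rounds. We then find $i_0$ such that the union of all assigned sets contains at most half of the words of each length $i\ge i_0$.

*Path instance.* Consider device $n$ in round $t$. Take the first length greater than $N(t-1)$ that is congruent to $n$ modulo $N$, and assign all shorter words. These sets have the required properties with $i_0=N\tau+1$.

*Tree instance.* We work on the infinite tree and intersect with $\mathcal V$ afterwards. Order the $T=K\tau$ participations chronologically, and set $\mathcal K_0=\{\varnothing\}$. If participation $i$ uses device $n$, assign it

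$$\mathcal K_i'=\{vn^l:v\in\mathcal K_{i-1},\ l\ge0\},$$

where $n^l$ denotes $l$ copies of the letter $n$. Obtain $\mathcal K_i$ by *completing* each word with at least $b/2$ children in $\mathcal K_i'$, that is, by adding all its children.

Every word in $\mathcal K_{i-1}$ has either all or fewer than $b/2$ of its children there. Passing to $\mathcal K_i'$ adds at most one child per word, and no missing child ends in $n$. Thus $\mathcal K_i'$ is closed for $n$.

Draw an infinite word uniformly at random, and let $D_i$ be the length of its longest prefix in $\mathcal K_i$. Condition on its longest prefix $v$ in $\mathcal K_{i-1}$. The next letter is uniform on more than $b/2$ letters, and later letters are independent and uniform. The prefix can grow in two ways.

- The next letter is $n$. This has probability at most $2/b$.
- The word $v$ is completed. It had at most one child when it became the longest prefix, and it gains at most one per step. Completion therefore takes at least $b/2-1\ge b/4$ steps, and occurs at most $4T/b$ times in total.

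A newly added word has at most one child and is not completed in the same step. So each increase is at most the length of the run of equal letters following $v$. Given $v$ and the next letter, this run has mean length $b/(b-1)\le4/3$. Hence

$$\mathbb ED_T\le\frac43\Big(\frac{2T}b+\frac{4T}b\Big)=\frac{8T}b.$$

The fraction of words of length $i$ in $\mathcal K_T$ is $\Pr(D_T\ge i)$. By Markov's inequality, $i_0=\lceil16K\tau/b\rceil$ suffices.

#### 5) Arbitrary randomized algorithms

Choose $U$ uniformly at random, and fix all other randomness. Consider an *ideal run* of the algorithm. In it, each query is answered with $\tilde f_n$ replaced by its composition with the projection that zeroes the coordinates outside the assigned set.

Fix a possible selection history up to the current round. In the ideal run, both the occurrence of this history and the current query $\theta$ are determined by the columns of $U$ in the assigned set. Given those columns, any other column $u$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality gives

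$$\Pr\big(\|\theta\|\le R^2,\ |\langle u,\theta\rangle|\ge\delta\big)\le\frac{R^4}{\delta^2(d-2|\mathcal V|)}.$$

The same bound holds for the output, with the union of all assigned sets.

The numbers of histories, columns and queries do not depend on $d$. With probability tending to one as $d\to\infty$, none of these events occurs. By Lemma 4 and induction over the queries, the real and ideal runs then coincide.

On this event, Step 4 gives

$$\|\hat\theta-Uz^*\|\ge\Big(\frac12\sum_{l=2i_0}^{2H-1}u_l^2\Big)^{1/2}-\|z^*-z^0\|-\delta\sqrt{2|\mathcal V|}.$$

If $\|\hat\theta\|>R^2$, this inequality holds directly for large $R$.

As $\eta\to0$, the last two terms vanish and the initial gap tends to $u_0/2$. Also $G(\hat\theta)-G^*\ge\frac\nu8\|\hat\theta-Uz^*\|^2$. Choose $H$ large, then $\eta$ small, then $R$ large, and finally $d$ large. By (11) and averaging, every admissible algorithm has a matrix $U$ for which

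$$\mathbb E[G(\hat\theta)]-G^*\ge\frac1{20}e^{-4i_0\sqrt\nu}\big(G(0)-G^*\big).\tag{13}$$

#### 6) Choice of parameters

Set $\nu=4C_1|s|/\kappa$ and

$$F_n(\theta)=\frac{L\alpha^2}{C_1|s|}\,G_n(\theta/\alpha),$$

where $\alpha$ makes the initial gap equal to $\Delta$. Provided $\nu\le1$, Assumptions 1 and 2 hold. Inequalities (12) and (13) are invariant under this scaling.

For the path instance, take $N=\lceil4C_1\rceil$ and $\kappa\ge8C_1$. Since $|s|\le2$, inequality (12) gives Assumption 3 with parameters $(2,0)$. By (13), accuracy $\epsilon$ requires

$$\tau\ge\frac1{4N\sqrt\nu}\ln\frac\Delta{20e^4\epsilon}=\Omega\Big(\sqrt\kappa\ln\frac\Delta\epsilon\Big),$$

once $C_0$ is large enough.

For the tree instance, any even $b$ with $4\le b\le\kappa^2/(16C_1^2)$ has $\nu\le1$. Inequality (13) gives

$$K\tau\ge\frac b{64\sqrt\nu}\ln\frac\Delta{20e^4\epsilon}=\Omega\Big(b^{3/4}\sqrt\kappa\ln\frac\Delta\epsilon\Big).\tag{14}$$

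If $\rho\ge64C_1^2$, let $b$ be the largest even integer not exceeding $\rho/(16C_1^2)$. Then $1+C_1b\le\beta_1$, so Assumption 3 holds, and (14) gives the term involving $\rho^{3/4}$ in (5). For smaller $\rho$, that term is within a constant of the path bound.

#### 7) The term involving $\beta_2$

We use the standard two-point argument. Suppose $\beta_2>0$, and set

$$\gamma^2=\min\Big\{\frac1{6K\tau},\frac{\mu\Delta}{2\beta_2}\Big\}.$$

Take $d=1$, equal weights and $F_n(\theta)=\frac\mu2\theta^2-g_n\theta$. Draw a uniform sign $\varsigma$, and then independent $g_n\in\{\pm\sqrt{\beta_2}\}$ with mean $\varsigma\gamma\sqrt{\beta_2}$. Assumptions 1–3 hold for every realization.

The algorithm observes at most $K\tau$ of the $g_n$. The two laws of these observations have relative entropy at most $3K\tau\gamma^2\le1/2$. By Pinsker's inequality, $\varsigma\hat\theta\le0$ with probability at least $1/4$.

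For large $N$, with probability at least $19/20$, the average $\bar g$ satisfies

$$\tfrac12\gamma\sqrt{\beta_2}\le\varsigma\bar g\le\tfrac32\gamma\sqrt{\beta_2}.$$

Such an instance has initial gap $\bar g^2/(2\mu)\le\Delta$. On it, an output with $\varsigma\hat\theta\le0$ has gap at least $\gamma^2\beta_2/(8\mu)$.

Both events occur with probability at least $1/5$. Some instance in the class therefore has expected gap at least

$$\min\Big\{\frac{\beta_2}{240\mu K\tau},\frac\Delta{80}\Big\}.$$

For $\epsilon<\Delta/80$, this forces $\tau\ge\beta_2/(240\mu K\epsilon)$. The largest of the three lower bounds is at least their average, which proves Theorem 2. □

### D. Proofs of Lemma 2 and Theorem 3

Removing a participation cannot increase the optimal value of (1), so $\bar T$ is nondecreasing.

Suppose two groups have optimal latencies $T$ and $T'$ when each has the whole band. Multiply their allocations by $\varphi=T/(T+T')$ and $1-\varphi$, respectively. The rate is concave in the bandwidth and vanishes at zero, so every rate in the first group keeps at least a fraction $\varphi$ of its value. That group finishes by time $T/\varphi=T+T'$, and the same holds for the second group. Taking expectations proves Lemma 2.

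Now put $\tau_0=\sqrt\kappa\ln(\Delta/\epsilon)$, so that $\bar\tau(K)=\Theta(\tau_0(1+K^*/K))$. Every round has expected duration at least $\bar T(K)$, because (1) is nondecreasing in the update counts. By Theorem 2, a feasible scheme with $K$ devices per round has expected latency

$$\Omega\big(\tau_0(1+K^*/K)\bar T(K)\big).$$

For every $K$, Lemma 2 gives

$$\bar T(K^*)\le\lceil K^*/K\rceil\,\bar T(K)\le(1+K^*/K)\,\bar T(K).$$

Thus $T^*=\Omega(\tau_0\bar T(K^*))$. Conversely, by Theorem 1, Algorithm 2 with $K=K^*$ uses $O(\tau_0)$ rounds, each of expected duration $\bar T(K^*)$. □
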